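# Optimal lags for online marginal smoothing in stationary state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an online smoother must wait before it can release an estimate whose mean squared error is within $\varepsilon$ of the best possible. We consider stationary, observable state-space models with a positive transition density and compact backward kernels. In these models no stopping rule saves more than $o(\log(1/\varepsilon))$ steps, in probability, over the ideal variance rule of Alenlöv and Olsson. The result needs no uniform mixing and covers the stochastic volatility model. For finite-state models with a positive, invertible transition matrix and distinct emission laws at finite relative entropy, the mean saving is bounded. If the whole marginal distribution is estimated in such a model, the least mean lag is asymptotic to $\log(1/\varepsilon)/(2\gamma)$, where $\gamma$ is a Lyapunov gap, and the best fixed lag always has a strictly larger constant. In the many-particle limit, the particle-based smoother attains this optimum exactly when it uses at least $e^{2\gamma}$ backward draws. A modified criterion attains it with two.

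## I. Introduction

In a state-space model (SSM), a hidden Markov chain $\{X_t\}$ is seen through noisy observations $\{Y_t\}$. Each new observation changes the posterior of every earlier state. An online smoother with limited memory must therefore, at some point, stop revising its estimate of a state and release it. The waiting time is called the *lag*. Its mean is both the mean delay of the output and the mean number of estimators held in memory.

Alenlöv and Olsson [1] proposed to let the data choose the lag. Their smoother tracks the conditional expectation of $h(X_s)$ given the observations and the current state. It stops when the variance of this statistic under the filter falls below a tolerance. This indicates when it is safe to stop, but not whether waiting that long was necessary. The present paper studies the following question.

> *Among all rules that achieve a given accuracy, which has the shortest lag? Is it the variance rule, and could a well-chosen fixed lag do as well?*

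There is reason to expect the variance rule to be wasteful. It measures how much the estimate would change if the current state were revealed, whereas only noisy observations will ever arrive. On a continuous state space these two quantities need not be comparable.

### A. Previous work

Fixed-lag smoothing is classical for linear models [13], finite-state models [17] and particle methods [11], [15]. The lag is typically justified by an upper bound on the time the model needs to forget. The analysis in [1] is of the same kind: it bounds the adaptive lag from above, under strong mixing and in the many-particle limit. An information-based lag selection for conditionally Gaussian systems is proposed in [2]. Competitive ratios for Viterbi decoding under a hard latency constraint are obtained in [9]. We know of no earlier comparison of a smoother with all stopping rules of the same accuracy, although the corresponding question for hypothesis tests goes back to Wald [19].

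For finite state spaces, Atar and Zeitouni [3] related the almost sure forgetting rate of the filter to the gap between two Lyapunov exponents. Collet and Leonardi [7] proved that this rate is attained, also for the observed process. These are the closest precedents of our finite-state results, and the exponent $\gamma$ below is theirs. Kim and Mehta [10] study filter stability through the decay of a conditional variance, which they relate to observability. Our supermartingale arguments are similar in spirit. We use observability in the sense of van Handel [18].

### B. Our contribution

All results concern a stationary, correctly specified model with a positive transition density.

1. If the model is observable and its backward kernels are compact, no rule saves a positive multiple of $\log(1/\varepsilon)$ steps over the ideal variance rule, except with vanishing probability (Theorem 2). For smoothed means in the stochastic volatility model, the ratio of the mean lag of this rule to the least possible mean lag tends to one (Proposition 5).
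2. For finite-state models satisfying the nondegeneracy conditions of Assumption 3, the variance rule is optimal up to a bounded mean number of steps. For estimation of the whole marginal, we determine the optimal adaptive and fixed lags to first order. We prove that the fixed lag is strictly longer in *every* such model (Theorem 3). In the scalar linear Gaussian model, by contrast, the two agree to first order.
3. In the same finite-state setting and in the many-particle limit, we determine how many backward draws the particle smoother of [1] needs for an optimal lag. We also give a criterion of the same cost for which two draws suffice (Theorem 4).

### C. Outline

Section II fixes notation and Section III defines the lag problem. Section IV states the results, Section V applies them to examples, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

Let $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ be a stationary SSM on Polish spaces $\mathsf X$ and $\mathsf Y$, with emission density $g(x,y)$. Throughout, the transition kernel $\mathbf Q$ has a density $q>0$ with respect to a $\sigma$-finite measure $\mu$. The invariant law is then unique, so the process is ergodic.

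Put $\mathcal Y_t=\sigma(Y_u:u\le t)$. The filter $\phi_t$ is the law of $X_t$ given $\mathcal Y_t$, and the predictor is $\eta_{t+1}=\phi_t\mathbf Q$. The backward kernel associated with a law $\phi$ is
$$
\overleftarrow{\mathbf Q}_{\phi}(x',\mathrm dx)=\frac{q(x,x')\,\phi(\mathrm dx)}{\int q(z,x')\,\phi(\mathrm dz)}.
$$

By stationarity it suffices to consider the estimator opened at time $0$. Fix a function $h$ with values in a Euclidean space and with $\mathbb E|h(X_0)|^2<\infty$. The variance $\mathbb V$ of a vector means the sum of the variances of its coordinates. Let $m_t=\mathbb E[h(X_0)\mid\mathcal Y_t]$ for $0\le t\le\infty$.

The statistics propagated in [1] are $T_0=h$ and $T_{t+1}=\overleftarrow{\mathbf Q}_{\phi_t}T_t$. By the Markov property,
$$
T_t(X_t)=\mathbb E[h(X_0)\mid \mathcal Y_\infty,X_t,X_{t+1},\dots],\qquad m_t=\phi_tT_t. \tag{1}
$$

We write $\ell=\log(1/\varepsilon)$. The letters $c$ and $C$ denote positive constants that may change between lines, and $\asymp$ means equality up to such constant factors.

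## III. The lag problem

### A. Release rules

Let $U$ be auxiliary randomness, independent of the model, and put $\mathcal F_t=\mathcal Y_t\vee\sigma(U)$. A *rule* consists of an almost surely finite $\{\mathcal F_t\}$-stopping time $D\ge0$ and an $\mathcal F_D$-measurable estimate $\hat m$. No limit is placed on its computations. The rule is *$\varepsilon$-accurate* if
$$
\mathbb E|\hat m-m_\infty|^2=\mathbb E|\hat m-h(X_0)|^2-\mathbb E|m_\infty-h(X_0)|^2\le\varepsilon .
$$
Let $L(\varepsilon)$ be the infimum of $\mathbb ED$ over all $\varepsilon$-accurate rules. Let $\Delta(\varepsilon)$ be the same infimum restricted to deterministic $D$.

### B. The variance rule

Define
$$
V_t=\mathbb V[T_t(X_t)\mid\mathcal Y_t],\qquad W_t=\mathbb V[T_{t+1}(X_{t+1})\mid\mathcal Y_t],\qquad R_t=\mathbb V[m_\infty\mid\mathcal Y_t].
$$
The ideal algorithm of [1], which we call the *variance rule*, stops at
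$$
D_\varepsilon=\min\{t\ge0:V_t<\varepsilon\}
$$
and releases $m_{D_\varepsilon}$. The quantity that determines the accuracy of a rule is $R_t$, the expected squared revision still to come.

**Lemma 1.** *For all $t\geq 0$,*
$$
R_t\le W_t\le V_t,\qquad \mathbb E[V_{t+1}\mid\mathcal F_t]\le W_t,\qquad \mathbb E[R_{t+1}\mid\mathcal F_t]\le R_t .
$$
*Every rule satisfies $\mathbb E|\hat m-m_\infty|^2=\mathbb E|\hat m-m_D|^2+\mathbb ER_D$.*

Thus the variance rule is $\varepsilon$-accurate whenever it terminates almost surely, and $\Delta(\varepsilon)=\min\{t:\mathbb ER_t\le\varepsilon\}$.

## IV. Theory

### A. Optimality of the variance rule

**Assumption 1.** Almost surely, the operator $\overleftarrow{\mathbf Q}_{\phi_0}:L^2(\phi_0)\to L^2(\phi_0\mathbf Q)$ is compact.

**Assumption 2.** The model is observable: different laws of $X_0$ produce different laws of $(Y_t)_{t\ge0}$.

Both assumptions are qualitative. They are verified for standard models in Section V.

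**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\to0$.*

*(i) There is a constant $C$ such that $\limsup D_\varepsilon/\ell\le C$ almost surely.*

*(ii) For every $\theta>0$,*
$$
\sup\ \mathbb P(D_\varepsilon>D+\theta\ell)\longrightarrow0,
$$
*where the supremum is over all $\varepsilon$-accurate rules.*

*(iii) If, in addition, $\mathbb EV_t$ decays at least geometrically, then $0\le\mathbb ED_\varepsilon-L(\varepsilon)=o(\ell)$.*

The reason is that $R_t$ can be much smaller than $V_t$ only when $T_t$ varies in directions that the observations hardly see. By compactness, the next backward kernel almost annihilates those directions, so $V_t$ catches up quickly.

Observability cannot be dropped. If the observations are independent of the states, then $L(\varepsilon)=0$, while $D_\varepsilon$ may be of order $\ell$.

### B. Adaptive versus fixed lags

**Assumption 3.** The state space is $\{1,\dots,d\}$ with $d\ge2$. The matrix $\mathbf Q$ is invertible and has positive entries. The $d$ emission laws are pairwise distinct, and all relative entropies between them are finite.

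For a word $w=(y_1,\dots,y_n)$ of length $|w|=n$, let
$$
M_w=\mathbf Q\operatorname{diag}(g(\cdot,y_1))\cdots\mathbf Q\operatorname{diag}(g(\cdot,y_n)),\qquad F(w)=\frac{s_2(M_w)}{s_1(M_w)},
$$
where $s_1\ge s_2\ge\dots$ are the singular values. Put $F_t=F(Y_{1:t})$ and
$$
\gamma=-\lim_{t\to\infty}\frac1t\log F_t,\qquad \kappa=-\lim_{t\to\infty}\frac1t\log\mathbb EF_t^2 .
$$
Both limits exist. The first is almost surely constant and equals the gap between the two largest Lyapunov exponents.

**Theorem 3.** *Let Assumption 3 hold.*

*(i) There are $C<\infty$ and $\rho<1$ such that $\mathbb P(D_\varepsilon>D+k)\le C\rho^k$ for every $h$, every $\varepsilon>0$, every $k\ge0$ and every $\varepsilon$-accurate rule. In particular, $\mathbb ED_\varepsilon-L(\varepsilon)$ is bounded.*

*In the remaining parts, $h(x)$ is the $x$th unit vector of $\mathbb R^d$, so that $m_t$ is the whole marginal smoothing distribution.*

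*(ii) As $\varepsilon\to0$, we have $D_\varepsilon/\ell\to1/(2\gamma)$ almost surely, and*
$$
L(\varepsilon)\sim\frac{\ell}{2\gamma},\qquad \Delta(\varepsilon)\sim\frac{\ell}{\kappa}.
$$

*(iii) The exponents satisfy $0<\kappa<2\gamma<\infty$.*

*(iv) Suppose that a smoother estimates every state by an $\varepsilon$-accurate rule and never carries more than $n$ open estimators from one step to the next. Then $n\ge(1-o(1))\ell/\kappa$.*

The main assertion is the strict inequality in (iii). It needs no genericity condition, and no symmetry of the model can turn it into an equality. Part (iv) shows that the first-order gain concerns mean memory only. Under a hard cap on the number of estimators, it disappears.

### C. The particle-based criterion

We recall the particle algorithm of [1]. A bootstrap filter, started at time $0$ from $\eta_0$, produces particles $\xi_t^i$ with normalised weights $\bar\omega_t^i$, $1\le i\le N$. For each $i$, one draws $\tilde N\ge2$ conditionally independent indices $J_t^{(i,k)}$, with probabilities proportional to $\bar\omega_{t-1}^jq(\xi_{t-1}^j,\xi_t^i)$. Then
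$$
\tau_0^i=h(\xi_0^i),\qquad \tau_t^i=\frac1{\tilde N}\sum_{k=1}^{\tilde N}\tau_{t-1}^{J_t^{(i,k)}},\qquad m_t^N=\sum_i\bar\omega_t^i\tau_t^i .
$$
The stopping criterion is $S_t^N=\sum_i\bar\omega_t^i|\tau_t^i-m_t^N|^2$.

Suppose that $h$ and $q$ are bounded and that each $g(\cdot,y)$ is positive and bounded. For fixed data, it is shown in [1, Sec. V-A] that $S_t^N$ converges in probability as $N\to\infty$. In our notation the limit is
$$
S_t^\infty=V_t+\sum_{u=0}^{t-1}\tilde N^{u-t}\,\mathbb E\big[|T_u(X_u)-T_{u+1}(X_{u+1})|^2\mid\mathcal Y_t\big]. \tag{2}
$$

The sum in (2) is sampling noise, and it can delay stopping. We propose to use instead the covariance between two backward draws:
$$
V_t^N=\sum_i\bar\omega_t^i\,\Big\langle\tau_{t-1}^{J_t^{(i,1)}}-m_t^N,\ \tau_{t-1}^{J_t^{(i,2)}}-m_t^N\Big\rangle,\qquad V_0^N=S_0^N. \tag{3}
$$
This takes $O(N)$ operations and no additional random numbers.

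**Theorem 4.** *(i) Under Assumption 3, with $h$ as in Theorem 3(ii),*
$$
\frac{\min\{t:S_t^\infty<\varepsilon\}}{\ell}\longrightarrow\frac1{\min(2\gamma,\log\tilde N)}\qquad(\varepsilon\to0),
$$
*almost surely and in mean. This lag is therefore asymptotically optimal if and only if $\tilde N\ge e^{2\gamma}$.*

*(ii) On a general state space, under the boundedness conditions preceding (2), $V_t^N\to V_t$ in probability as $N\to\infty$, for every $\tilde N\ge2$. Suppose also that the variance rule terminates almost surely. Then, for all but countably many $\varepsilon$, the lag $\min\{t:V_t^N<\varepsilon\}$ equals $D_\varepsilon$ with probability tending to one, and the released estimate converges in probability to $m_{D_\varepsilon}$.*

## V. Examples

### A. Continuous state spaces

**Proposition 5.** *Assumption 1 holds, and $\mathbb EV_t$ decays at least geometrically, in each of the following cases.*

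*(a) The density $q$ is bounded above and away from zero.*

*(b) The state is a scalar Gaussian autoregression $X_{t+1}=aX_t+\sigma Z_{t+1}$ with $|a|<1$ and $\sigma>0$, each $g(\cdot,y)$ is positive and log-concave, and $h$ is Lipschitz.*

*Case (b) includes the stochastic volatility model $Y_t=\beta e^{X_t/2}Z_t'$, where $\beta>0$ and the $Z'_t$ are standard Gaussian. For this model, with $0<a<1$ and $h(x)=x$, we have $\mathbb ED_\varepsilon/L(\varepsilon)\to1$.*

Case (b) also includes the linear Gaussian model $Y_t=bX_t+Z_t'$ with $ab\ne0$, which is observable by deconvolution. Let $\Sigma$ be its steady-state filter variance and put $\alpha=a\Sigma/(a^2\Sigma+\sigma^2)$. For $h(x)=x$, the criterion $V_t=\Sigma\alpha^{2t}$ is deterministic, so the variance rule is itself a fixed lag. Theorem 2(iii) gives
$$
L(\varepsilon)\sim\Delta(\varepsilon)\sim\ell/\log(\alpha^{-2}).
$$
Hence the strict gain of Theorem 3 does not extend to all state spaces.

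### B. A binary signal in Gaussian noise

Fix a positive, invertible $2\times2$ matrix $\mathbf Q$, and let $Y_t=\pm b+Z_t'$ according to the state. Here $F(w)=|\det M_w|/s_1(M_w)^2$. Moreover, $s_1(M_w)$ is within a factor $C^{|w|}$ of $\prod_u\max_ig(i,y_u)$, where $C$ depends only on $\mathbf Q$. Thus
$$
F_t=\exp\Big(-2b\sum_{u=1}^t|Y_u|+O(t)\Big),
$$
uniformly in $b>0$. The $|Y_u|$ are independent copies of $|b+Z_0'|$. As $b\to\infty$, it follows that
$$
\gamma\sim2b^2,\qquad \kappa=-\log\mathbb Ee^{-4b|b+Z_0'|}+O(1)\sim b^2/2 .
$$
At high signal-to-noise ratio, the best fixed lag is therefore eight times the optimal mean lag. With $\tilde N=2$ and $b$ large, the criterion (2) loses all of this gain, whereas (3) retains it.

If each observation is also erased independently with probability $1/2$, the same calculation gives $\gamma\sim b^2$ and $\kappa=O(1)$. The gain $2\gamma/\kappa$ is thus unbounded even among two-state models.

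## VI. Conclusion

The variance criterion was introduced as a test of when stopping is safe. In observable models with compact backward kernels, it also stops essentially as early as any rule can. In the finite-state models of Assumption 3, no fixed lag matches it for estimating the marginal distribution.

Our errors are averaged over data generated by the model, so misspecification is not covered. The particle results let $N\to\infty$ first, and we have not determined how large $N$ must be for a given $\varepsilon$. We have also not proved that fixed lags are strictly suboptimal in the stochastic volatility model.

## Appendix: Proofs

### A. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* By (1), $T_{t+1}(X_{t+1})$ is a conditional expectation of $T_t(X_t)$, and $m_\infty$ is a conditional expectation of $T_{t+1}(X_{t+1})$. Both conditioning $\sigma$-fields contain $\mathcal Y_t$, so Jensen's inequality gives $R_t\le W_t\le V_t$. The next two inequalities follow from the law of total variance. The last identity follows from $\mathbb E[m_\infty\mid\mathcal F_D]=m_D$ and $\mathbb V[m_\infty\mid\mathcal F_D]=R_D$. ∎

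**Lemma 6.** *Let Assumptions 1 and 2 hold, and let $\delta>0$. There are measurable functions $\varrho$ and $K_\delta$, with $\varrho(\phi_0)<1$ and $K_\delta(\phi_0)<\infty$ almost surely, such that*
$$
W_t\le\varrho(\phi_t)V_t,\qquad W_t\le\delta V_t+K_\delta(\phi_t)R_t .
$$

*Proof.* Fix $\phi$ for which $B=\overleftarrow{\mathbf Q}_\phi$ is compact, put $\eta=\phi\mathbf Q$, and restrict $B$ to centred functions. It is a contraction. If $\|B\|=1$, compactness gives a unit vector $f$ with $\|Bf\|=1$. Then $f(x)=Bf(x')$ almost everywhere under $\phi(\mathrm dx)q(x,x')\mu(\mathrm dx')$. This measure is equivalent to a product measure, so $f$ is constant, a contradiction. Hence $\varrho(\phi):=\|B\|^2<1$.

For the SSM started from $\eta$ and for centred $f\in L^2(\eta)$, define $Of=\mathbb E_\eta[f(X_0)\mid Y_0,Y_1,\dots]$. This contraction is injective. Indeed, if $Of=0$ and $f\neq0$, then the normalisations of $f^+\eta$ and $f^-\eta$ are different initial laws with the same observation law.

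We claim that, for some finite $K$ and all centred $f\in L^2(\phi)$,
$$
\|Bf\|^2\le\delta\|f\|^2+K\|OBf\|^2 . \tag{4}
$$
The argument is that of Ehrling's lemma. If (4) fails, there are unit vectors $f_n$ with $\|Bf_n\|^2>\delta+n\|OBf_n\|^2$. A subsequence of $Bf_n$ then converges to a nonzero element of the kernel of $O$, which is impossible.

Let $K_\delta(\phi)$ be the least nonnegative constant in (4). Both $\varrho$ and $K_\delta$ are measurable, since they can be computed by centring a countable family of bounded functions that is dense in every $L^2(\phi)$.

Given $\mathcal Y_t$, the process after time $t$ is the SSM started from $\phi_t\mathbf Q$. Let $f$ run through the coordinates of $T_t-m_t$. By (1), the quantities $\|f\|^2$, $\|Bf\|^2$ and $\|OBf\|^2$ sum to $V_t$, $W_t$ and $R_t$, respectively. ∎

*Proof of Theorem 2.* Fix $\delta\in(0,1/2)$. Call a time $u$ *good* if $\varrho(\phi_u)\le r$ and $K_\delta(\phi_u)\le K$. Choose $r\in(0,1)$ and $K\ge1$ so that this event has probability $p\ge1/2$. Call a good time *fast* if, in addition, $KR_u\le\delta V_u$. Let $n_t$ and $n_t'$ count the good and the fast times in $\{0,\dots,t-1\}$.

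By Lemma 6, $W_u\le rV_u$ at good times and $W_u\le2\delta V_u$ at fast times. Lemma 1 then shows that
$$
V_t\,r^{-n_t}\qquad\text{and}\qquad V_t\,(2\delta)^{-n_t'}
$$
are nonnegative supermartingales. The first is almost surely bounded, and $n_t/t\to p$ by ergodicity. This proves (i).

For (ii), assume $\ell\ge1$ and take any $\varepsilon$-accurate rule, so that $\mathbb ER_D\le\varepsilon$. Put $\varepsilon'=K\ell\varepsilon/\delta$ and $D'=D_{\varepsilon'}\le D_\varepsilon$. By the maximal inequality for nonnegative supermartingales, the following three bounds hold together with probability at least $1-(2+\mathbb EV_0)/\ell$:
$$
\begin{aligned}
R_t&\le\ell\varepsilon&&\text{for all }t\ge D,\\
V_t&\le\ell\,(2\delta)^{n_t'}&&\text{for all }t\ge0,\\
V_t&\le\ell\varepsilon'\,r^{\,n_t-n_{D'}}&&\text{for all }t\ge D'.
\end{aligned}
$$
We work on this event. If $D\le u<D'$, then $KR_u\le\delta\varepsilon'\le\delta V_u$, so every good time in $[D,D')$ is fast. If $D<D'$, the second bound at $t=D'-1$, where $V_t\ge\varepsilon$, gives
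$$
n_{D'}-n_D\le1+\frac{\ell+\log\ell}{\log(1/(2\delta))}.
$$
This inequality is trivial if $D\ge D'$. In the same way, the third bound at $t=D_\varepsilon-1$ gives
$$
n_{D_\varepsilon}-n_{D'}\le1+\frac{\log(K\ell^2/\delta)}{\log(1/r)}.
$$
Adding the two, we obtain
$$
p\,(D_\varepsilon-D)^+\le\frac{\ell}{\log(1/(2\delta))}+O(\log\ell)+2\max_{t\le D_\varepsilon}|n_t-pt| .
$$
The last term does not depend on the competing rule, and it is $o(\ell)$ almost surely by (i). Choosing $\delta$ with $2/\log(1/(2\delta))<\theta$ proves (ii).

For (iii), the bound $\mathbb P(D_\varepsilon>t)\le\mathbb EV_t/\varepsilon$ gives $\mathbb ED_\varepsilon^2=O(\ell^2)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E(D_\varepsilon-D)^+\le\theta\ell+C\ell\,\mathbb P(D_\varepsilon>D+\theta\ell)^{1/2}.
$$
Apply (ii) and let $\theta\to0$. ∎

### B. Proof of Proposition 5

*Case (a).* The backward kernel has a bounded density with respect to $\phi_t$, so it is Hilbert–Schmidt. Moreover, for some $\rho<1$, a transition can be generated by tossing an independent coin and, with probability $1-\rho$, drawing from a fixed law. On that outcome the new state carries no information about the old one. Revealing the coin can only increase the variance of a conditional expectation. Hence
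$$
W_t\le\rho V_t, \tag{5}
$$
and $\mathbb EV_t\le\rho^t\,\mathbb EV_0$.

*Case (b).* The use of log-concavity to obtain contraction is known; compare [20]. Put $v=\sigma^2/(1-a^2)$. By Prékopa's theorem, filters and predictors based on finitely many observations have densities equal to $e^{-x^2/(2v)}$ times a log-concave function. This property passes to their weak limits $\phi_t$ and $\eta_{t+1}$.

Write $B=\overleftarrow{\mathbf Q}_{\phi_t}$. Since $1/v+a^2/\sigma^2=1/\sigma^2$, the Brascamp–Lieb inequality [6] shows that each $B(x,\cdot)$ has variance at most $\sigma^2$. Differentiation gives
$$
(Bf)'(x)=\frac a{\sigma^2}\operatorname{Cov}_{B(x,\cdot)}(f(X),X). \tag{6}
$$
Thus $B$ multiplies Lipschitz constants by at most $|a|$. Since $\phi_t$ has variance at most $v$, we get $V_t\le Ca^{2t}$.

Equation (6) also gives $|(Bf)'|^2\le(a^2/\sigma^2)B(f^2)$. The image of the unit ball of $L^2(\phi_t)$ is therefore bounded in the Sobolev space $H^1(\eta_{t+1})$. Since $\eta_{t+1}$ has a positive continuous density, this image is bounded and equicontinuous on compact sets. The logarithmic Sobolev inequality for strongly log-concave laws [4] makes the squares $(Bf)^2$ uniformly integrable. The Arzelà–Ascoli and Vitali theorems now give compactness.

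*Stochastic volatility.* The likelihood is proportional to $\exp(-x/2-y^2e^{-x}/(2\beta^2))$, which is log-concave. We have $\log Y_0^2=X_0+\log\beta^2+\log (Z_0')^2$. The characteristic function of the last term is $u\mapsto2^{iu}\Gamma(\tfrac12+iu)/\sqrt\pi$, which has no zeros. Hence Assumption 2 holds. By Theorem 2(iii), it remains to prove $\liminf\mathbb ED_\varepsilon/\ell>0$.

We identify laws with their densities and put $\underline\phi_t=\min_{|x|\le2}\phi_t(x)$. For $|x|\le2$, Jensen's inequality and a direct calculation give, respectively,
$$
\log\eta_t(x)\ge-C\big(1+\mathbb E[X_{t-1}^2\mid\mathcal Y_{t-1}]\big),\qquad \frac{g(x,Y_t)}{\sup_z g(z,Y_t)}\ge c|Y_t|e^{-CY_t^2}.
$$
It follows from Bayes' formula that $\mathbb E|\log\underline\phi_0|<\infty$.

By (6), every $T_t$ is nondecreasing. Put $I_t=T_t(1)-T_t(-1)$. Symmetrisation gives
$$
I_{t+1}=\iint_{x>x'}\big(T_t(x)-T_t(x')\big)\,\frac{q(x,1)q(x',-1)-q(x',1)q(x,-1)}{\eta_{t+1}(1)\,\eta_{t+1}(-1)}\,\phi_t(\mathrm dx)\phi_t(\mathrm dx').
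$$
The fraction is positive, and it is bounded below by a constant on $[1,2]\times[-2,-1]$. Restricting to this square yields $I_{t+1}\ge c\,\underline\phi_t^2I_t$. Likewise $V_t\ge\underline\phi_t^2I_t^2>0$. By the ergodic theorem, $\liminf t^{-1}\log V_t\ge-C$ almost surely. Hence $\liminf D_\varepsilon/\ell\ge1/C$, and Fatou's lemma completes the proof. ∎

### C. Preparations for finite state spaces

Assumption 3 is in force in this subsection and the next. We replace each observation by its normalised likelihood vector. This is a sufficient statistic, so $V_t$, $W_t$, $R_t$ and $F_t$ are unchanged.

Observations now lie in the open simplex, and $g(i,y)=y(i)$ with respect to the sum $\nu$ of the emission laws. Words are formed from the support $\mathsf S$ of $\nu$ in the open simplex, and the empty word has $M_w=I$. Finiteness of the relative entropies gives $\mathbb E|\log Y_0(i)|<\infty$. Since the emission laws are distinct, $y(i)/y(j)$ is nonconstant on $\mathsf S$ for $i\ne j$.

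Let $\pi$ be the invariant law. The density of $Y_{1:n}$ is $p(w)=\pi M_w\mathbf 1$. Since $\mathbf Q$ is positive, the entries of $M_w\mathbf 1$ are comparable, uniformly in $w$. Also $F(w)=\|\wedge^2M_w\|/\|M_w\|^2$. Therefore
$$
p(w)\asymp\|M_w\|,\qquad p(uv)\asymp p(u)p(v),\qquad F(uv)\le CF(u)F(v). \tag{7}
$$
Kingman's theorem and Fekete's lemma now give the existence of $\gamma$ and $\kappa$, and Jensen's inequality gives $\kappa\le2\gamma$. Since $M_w$ is substochastic, $F(w)\ge|\det M_w|/\|M_w\|^d\ge c|\det M_w|$. Hence $\gamma<\infty$.

We use the following standard facts about complex linear algebraic groups [5], [12].

- The Zariski closure of a subsemigroup is a group $H$, whose identity component $H^0$ is normal and of finite index.
- If $H^0$ has a faithful, completely reducible representation, then it is reductive.
- If $H^0$ is reductive, then it is the product of its centre and its commutator subgroup, and every rational representation of $H$ is completely reducible.

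**Lemma 7.** *(a) The matrices $M_w$ have no common invariant subspace other than $0$ and $\mathbb C^d$.*

*(b) The space $\wedge^2\mathbb C^d$ is a direct sum of subspaces that are invariant and irreducible under the matrices $\wedge^2M_w$.*

*(c) There is no $z\in(0,1)$ such that every $M_w$ has eigenvalues $\alpha,\alpha',\alpha''$ with $|\alpha\alpha'|^2=z^{|w|}(\alpha'')^4$.*

*Proof.* Fix $z\in(0,1)$. Let $H$ be the Zariski closure of $\{(M_w,z^{|w|})\}$ in $\mathrm{GL}_d(\mathbb C)\times\mathbb C^*$, and put $n=[H:H^0]$.

For $y,y'\in\mathsf S$, the group $H^0$ contains $((M_y^{-1}M_{y'})^n,1)$. The first component is diagonal, with entries $(y'(i)/y(i))^n$. These matrices separate any two coordinates, so every $H^0$-invariant subspace of $\mathbb C^d$ is spanned by coordinate vectors.

Let $\mathsf E\ne0$ be such a subspace. By normality, $M_y\mathsf E$ is another one. It contains a column of $M_y$, which has no zero entry, so $M_y\mathsf E=\mathbb C^d$. Thus $H^0$ acts irreducibly on $\mathbb C^d$. Its faithful representation on $\mathbb C^d\oplus\mathbb C$ is then completely reducible, so $H^0$ is reductive. A semigroup and its Zariski closure have the same invariant subspaces, which proves (a) and (b).

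Now factor $(M_y^n,z^n)\in H^0$ into a central element and a product of commutators. The latter has second component $1$. By Schur's lemma, the central element is therefore $(\lambda I,z^n)$ for some $\lambda\ne0$.

For a matrix $M$ with eigenvalues $\alpha_1,\dots,\alpha_d$, put
$$
\Pi(M,\zeta)=\prod_{i_1,\dots,i_5=1}^d\big(\alpha_{i_1}\alpha_{i_2}\alpha_{i_3}\alpha_{i_4}-\zeta\alpha_{i_5}^4\big).
$$
This is symmetric in the eigenvalues, and hence a polynomial in $(M,\zeta)$. Suppose that $z$ has the property in (c). The spectrum of a real matrix is closed under conjugation, so $\Pi$ vanishes on the semigroup, and hence on $H$. But $\Pi(\lambda I,z^n)=(\lambda^4(1-z^n))^{d^5}\ne0$. ∎

**Lemma 8.** *For every $h$, we have $W_t\le CR_t$ and $V_{t+1}\le CW_t$. For $h$ as in Theorem 3(ii), with $\underline\phi=\min_i\phi_0(i)>0$,*
$$
c\,\underline\phi^2F_t^2\le W_t\le CF_t^2,\qquad \min_im_t(i)\ge c\,\underline\phi .
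$$

*Proof.* Write $\eta=\eta_{t+1}$. Its entries are bounded below, so $\phi_{t+1}\le C\eta$, and hence $V_{t+1}\le CW_t$.

For a nonempty word $w$, the vector $\lambda_w=\mathbf Q^{-1}M_w\mathbf 1$ lists the densities of $w$ given the state at its first letter. By Lemma 7(a), these vectors span $\mathbb R^d$ already for $|w|\le n_0$, for some $n_0$.

We may take $h$ scalar. Put $f=T_{t+1}-m_t$. For $n\geq 1$,
$$
R_t^{1/2}\ge\mathbb E\big[|m_{t+n}-m_t|\mid\mathcal Y_t\big]=\int\Big|\sum_j\eta(j)f(j)\lambda_w(j)\Big|\,\nu^{\otimes n}(\mathrm dw).
$$
By continuity in $w$, the sum of the right-hand sides over $n\le n_0$ is a fixed norm of the vector $(\eta(j)f(j))_j$. This proves $W_t\le CR_t$.

For the remaining claims, let $A$ be the multiple of $M_{Y_{1:t}}\mathbf Q$ with $\phi_0A\mathbf 1=1$. All its entries are $\asymp1$. Given $\mathcal Y_t$, the pair $(X_0,X_{t+1})$ has law $\phi_0(i)A_{ij}$. In particular, $\eta=\phi_0A$ and $m_t(i)=\phi_0(i)(A\mathbf 1)_i\ge c\,\underline\phi$.

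With $A^\circ=A-(A\mathbf 1)\eta$, we have
$$
W_t=\sum_{i,j}\frac{\phi_0(i)^2(A^\circ_{ij})^2}{\eta(j)},\qquad A_{ij}^\circ=\sum_{k,l}\phi_0(k)\,(A_{ij}A_{kl}-A_{il}A_{kj}).
$$
The second identity gives $\|A^\circ\|\le Cs_2(A)$. Conversely, $\|A^\circ\|\ge s_2(A)$, because $A-A^\circ$ has rank one. Finally, $s_2(A)\asymp F_t$, because $s_1(A)\asymp1$ and $\mathbf Q$ is invertible. ∎

### D. Proof of Theorem 3

*Part (i).* Inequality (5) applies. Together with Lemmas 1 and 8, it gives
$$
\mathbb EV_{D+1+k}\le\rho^k\,\mathbb EW_D\le C\rho^k\,\mathbb ER_D\le C\rho^k\varepsilon .
$$
The event $D_\varepsilon>D+1+k$ implies $V_{D+1+k}\ge\varepsilon$, so Markov's inequality gives the claim.

*Part (ii).* We have $0<W_t\le V_t\le CW_{t-1}$. Lemma 8 therefore gives $t^{-1}\log V_t\to-2\gamma$ almost surely.

The density of $Y_{1:t}$ given $\mathcal Y_0$ is $\phi_0M_w\mathbf 1\asymp p(w)$. Lemma 8 thus also gives $\mathbb ER_t\asymp\mathbb EF_t^2$. By (5), $\kappa>0$, and hence $\gamma>0$. It follows that $\Delta(\varepsilon)\sim\ell/\kappa$ and that $D_\varepsilon/\ell\to1/(2\gamma)$ almost surely. The latter limit also holds in mean, since $\mathbb ED_\varepsilon^2=O(\ell^2)$. Part (i) then gives the asymptotics of $L(\varepsilon)$.

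*Part (iii).* It remains to exclude $\kappa=2\gamma$. Assume that this equality holds. We show that all words then contract at exactly the same rate, which Lemma 7(c) forbids. The passage from an equality of exponents to a spectral identity is a strategy from the thermodynamic formalism of matrix products; compare [8], [14]. Inequality (9) below is a version of the quasi-multiplicativity used there.

For each summand $\mathsf E$ in Lemma 7(b), put $F_{\mathsf E}(w)=\|\wedge^2M_w|_{\mathsf E}\|/\|M_w\|^2$. Each $F_{\mathsf E}$ is submultiplicative up to a constant, and so has a deterministic almost sure decay rate. Since $F\asymp\max_{\mathsf E}F_{\mathsf E}$, one of these rates is $\gamma$. Fix that summand and define
$$
G(w)=e^{\gamma|w|}F_{\mathsf E}(w),\qquad G_t=G(Y_{1:t}).
$$
The function $G$ is positive and continuous, and
$$
G(uv)\le CG(u)G(v). \tag{8}
$$

*Step 1: a reverse inequality.* There are $n_1$ and $c>0$ such that, for all words $u$ and $v$,
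$$
\sum_{l=0}^{n_1}\mathbb P\big(G(u\,Y_{1:l}\,v)\ge c\,G(u)G(v)\big)\ge c. \tag{9}
$$
Indeed, let $P$ and $P'$ be endomorphisms of $\mathsf E$ of norm one. By irreducibility, $P(\wedge^2M_w)P'\ne0$ for some word $w$. The ratio $\|P(\wedge^2M_w)P'\|/\|M_w\|^2$ is then bounded below on a neighbourhood of $(P,P',w)$, and every neighbourhood of $w$ has positive probability.

Finitely many such neighbourhoods cover the compact set of pairs $(P,P')$. To obtain (9), take for $P$ and $P'$ the normalised restrictions of $\wedge^2M_u$ and $\wedge^2M_v$, and use $\|M_{uwv}\|\le\|M_u\|\|M_w\|\|M_v\|$.

*Step 2: tightness of $\log G_t$.* Put $a_t=\mathbb EG_t^2$. By (7), (9) and (8),
$$
c\,a_sa_t\le\sum_{l=0}^{n_1}a_{s+l+t}\le Ca_{s+t}.
$$
A constant multiple of $a_t$ is therefore supermultiplicative. Its exponential growth rate is at most $2\gamma-\kappa=0$, so $\sup_ta_t<\infty$.

On the other hand, (8) and Kingman's theorem give $\inf_tt^{-1}\mathbb E\log(CG_t)=0$, so $\mathbb E\log G_t$ is bounded below. Combining the two bounds,
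$$
\sup_t\mathbb E|\log G_t|<\infty. \tag{10}
$$
In particular, there is $K$ such that $\mathbb P(K^{-1}\le G_t\le K)\ge1/2$ for all $t$.

*Step 3: from typical words to all words.* Fix a word $w_0$ of length $k\geq 1$. Let $\mathsf A\subset\mathsf S^k$ be a neighbourhood of $w_0$ on which $G$ is within a factor $2$ of $G(w_0)$. No constant in this step depends on $w_0$ or $\mathsf A$.

Let $\mathbb P_{i,j}$ be the law of $Y_{1:i+k+j}$ given $Y_{i+1:i+k}\in\mathsf A$, and put
$$
\bar{\mathbb P}_n=\frac1{n+1}\sum_{i+j=n}\mathbb P_{i,j}.
$$
The density of $\bar{\mathbb P}_n$ with respect to the law of $Y_{1:n+k}$ is the empirical frequency of $\mathsf A$ divided by its probability. By the ergodic theorem, this density tends to $1$ in $L^1$. Hence (10) gives
$$
\limsup_{n\to\infty}\bar{\mathbb P}_n(|\log G|\ge x)\le C/x,\qquad x>0. \tag{11}
$$

By (7), $\mathbb P_{i,j}$ is within constant factors of the law of a concatenation $uwv$ of three independent words. Here $u$ and $v$ are stationary words of lengths $i$ and $j$, and $w$ is a stationary word conditioned on $\mathsf A$. With probability at least $1/4$, both $G(u)$ and $G(v)$ lie in $[K^{-1},K]$. By (8),
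$$
\mathbb P_{i,j}\big(G\le CG(w_0)\big)\ge c .
$$
Averaging over $i+j=n$ and comparing with (11) bounds $G(w_0)$ from below by a positive constant.

Next apply (9) twice, inserting one word between $u$ and $w$ and then another before $v$. With (7), this gives
$$
\sum_{l,l'=0}^{n_1}\mathbb P_{i+l,\,j+l'}\big(G\ge c\,G(w_0)\big)\ge c .
$$
Averaging over $i+j=n$, we get
$$
\sum_{l,l'=0}^{n_1}\frac{n+l+l'+1}{n+1}\,\bar{\mathbb P}_{n+l+l'}\big(G\ge c\,G(w_0)\big)\ge c .
$$
Now (11) bounds $G(w_0)$ from above. Thus $G\asymp1$ on all words.

*Step 4: the contradiction.* Apply the last conclusion to the powers of a word $w$. Gelfand's formula for the spectral radius gives
$$
\operatorname{rad}(\wedge^2M_w|_{\mathsf E})=e^{-\gamma|w|}\operatorname{rad}(M_w)^2 .
$$
The left-hand side is the modulus of a product of two eigenvalues of $M_w$. By Perron's theorem, $\operatorname{rad}(M_w)$ is itself an eigenvalue. Squaring contradicts Lemma 7(c) with $z=e^{-2\gamma}$.

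*Part (iv).* For $0\le s\le n$, let $m^{(s)}$ be the law of $X_s$ given $\mathcal Y_\infty$, and put $R^{(s)}=\mathbb V[m^{(s)}\mid\mathcal Y_n]$. By (1), $m_\infty=\sum_jm^{(s)}(j)T_s(j)$. The vectors $T_s(j)$ are $\mathcal Y_n$-measurable and have norm at most one, so $R_n\le dR^{(s)}$.

At least one of the $n+1$ estimates has been released by time $n$. If estimate $s$ has been released, its conditional squared error given $\mathcal F_n$ is at least $R^{(s)}$. Summing over $s$ gives
$$
(n+1)\varepsilon\ge\mathbb ER_n/d=e^{-\kappa n+o(n)},
$$
which proves the claim. ∎

### E. Proof of Theorem 4

*Part (i).* The values of $T_{u+1}$ are averages of those of $T_u$. Since $\eta_u$ is bounded below, $|T_u(X_u)-T_{u+1}(X_{u+1})|^2\le CW_{u-1}$, where we set $W_{-1}=1$. By (2) and Lemma 8,
$$
S_t^\infty\le C\sum_{u=0}^t\tilde N^{u-t}W_{u-1}. \tag{12}
$$

By (1), the increments in (2) are orthogonal given $\mathcal Y_t$. If all the weights $\tilde N^{u-t}$ were replaced by one, the right-hand side of (2) would therefore equal $\mathbb V[h(X_0)\mid\mathcal Y_t]=1-|m_t|^2$. This is at least $c\,\underline\phi$ by Lemma 8. Hence
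$$
S_t^\infty\ge\max\big(V_t,\ c\,\underline\phi\,\tilde N^{-t}\big).
$$
The two bounds give $t^{-1}\log S_t^\infty\to-\min(2\gamma,\log\tilde N)$ almost surely, and with it the almost sure limit of the lag. By (5) and (12), $\mathbb ES_t^\infty$ decays geometrically. The second moment of the lag is therefore $O(\ell^2)$, and convergence in mean follows.

*Part (ii).* Fix the data, and take $h$ scalar without loss of generality. We use the consistency of the particle statistics [16, Theorem 1]: for bounded measurable $f$ and $\tilde f$,
$$
\sum_i\bar\omega_t^i\{\tau_t^if(\xi_t^i)+\tilde f(\xi_t^i)\}\longrightarrow\phi_t(T_tf+\tilde f)\quad\text{in probability}. \tag{13}
$$
This gives $m_t^N\to m_t$ and settles the case $t=0$.

Let $t\ge1$, and condition on the run up to time $t-1$. The triples $(\xi_t^i,J_t^{(i,1)},J_t^{(i,2)})$ are then independent and identically distributed. The particle $\xi_t^i$ has density
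$$
\eta^N(x)=\sum_j\bar\omega_{t-1}^jq(\xi_{t-1}^j,x).
$$
Given $\xi_t^i=x$, the two sampled statistics are independent, each with mean
$$
f^N(x)=\frac1{\eta^N(x)}\sum_j\bar\omega_{t-1}^jq(\xi_{t-1}^j,x)\,\tau_{t-1}^j .
$$
By (13), $\eta^N(x)\to\eta_t(x)$ and $f^N(x)\to T_t(x)$ in probability for each $x$. Write $g_t=g(\cdot,Y_t)$. Scheffé's lemma and bounded convergence give
$$
\int\eta^N g_t\,(f^N)^k\,\mathrm d\mu\longrightarrow\eta_t(g_tT_t^k),\qquad k=0,1,2,
$$
in probability.

These integrals are the conditional means of the sample averages of $g_t(\xi_t^i)$ multiplied by none, one or both of the sampled statistics. The conditional variances of those averages are $O(1/N)$. Expanding (3), we conclude that $V_t^N\to\phi_t(T_t^2)-m_t^2=V_t$ in probability.

Finally, exclude the countably many $\varepsilon$ that are atoms of the law of some $V_t$. For any other $\varepsilon$ and any fixed $n$, the stopping decisions based on $V_t^N$ and on $V_t$ agree for all $t\le n$ with probability tending to one. Since $D_\varepsilon$ is finite and $m_t^N\to m_t$, the remaining claims follow. ∎
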